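# The price of an unknown contamination level in variable selection for generalized linear models

Claude

*Autonomous unpublished manuscript*

## Summary

Robust selection methods should exclude false variables throughout a contamination neighbourhood and be accurate when the data are nearly clean. We determine how far these aims are compatible in sparse normal, logistic and Poisson regression. The covariates are Gaussian with known, well-conditioned covariance, and the variance of the linear predictor is bounded away from zero and infinity.

Suppose that the radius of the neighbourhood exceeds the sampling error by a power of the sample size $n$, and that the precision matrix has a sparse column. We find the smallest attainable maximum-norm error, with its exact constant, at all contamination levels of smaller order than the radius. For a fixed radius and clean data it is of order $1/\log n$ in the normal model, and it is never polynomially small.

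We then consider signals that exceed both $n^{-\zeta}$ and a large multiple of the unknown contamination level, where $n^{-\zeta}$ dominates the sampling error and $\log n$ active variables are allowed. No tuning rule is uniformly consistent. The number of models that must be reported is asymptotically $\zeta\log n/\log\log n$ in the normal case, twice that in the logistic case, and an explicit multiple of $(\log n)^{1/2}$ in the Poisson case.

*Some key words*: Adaptation; Contamination neighbourhood; Generalized linear model; Minimax lower bound; Tuning parameter; Weak oracle property.

## 1. Introduction

Penalized likelihood methods can recover the support of a sparse generalized linear model from signals that are polynomially small in the sample size (Fan & Lv, 2011), but they are sensitive to outliers. Avella-Medina & Ronchetti (2018) therefore penalized the robust quasilikelihood of Cantoni & Ronchetti (2001). Their Theorem 6 states two weak oracle properties in a contamination neighbourhood: no false variable is selected, and the maximum-norm error is $O(n^{-\zeta}\log n+\epsilon)$ at contamination level $\epsilon$. The radius of the neighbourhood is not given, although the accompanying text presents it as nonshrinking. The tuning parameter is chosen by an information criterion that does not involve $\epsilon$. This raises two questions. How large can the neighbourhood be, for any estimator? Can any tuning rule replace knowledge of $\epsilon$?

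For estimation alone such knowledge is unnecessary (Gao, 2020). For confidence statements it matters. Luo & Gao (2024) showed that an interval for a normal mean which is valid in a fixed neighbourhood has optimal length of order $(\log n)^{-1/2}+\{\log(1/\epsilon)\}^{-1/2}$. Diakonikolas et al. (2026a) extended this to confidence sets in $d$ dimensions, where $n/d$ replaces $n$. These results, which concern location parameters and hold up to constant factors, are the closest to ours. We borrow their central idea: contamination cannot remove mass, so a shortage of observations in a tail is reliable evidence against a model. Lists of candidate answers have been studied when most of the data are outliers (Charikar et al., 2017; Chen et al., 2025). Here lists will be needed even though the fraction of outliers tends to zero.

In this paper we answer both questions for three standard models with a known Gaussian design. We first find the optimal error, including its constant, among estimators that select no false variables in a given neighbourhood. Unlike the diameter of the confidence sets above, it does not depend on the dimension within the range considered. This is because suitable unbiased tests remove the nuisance coefficients exactly. We then find the asymptotic length of the shortest list of models that contains the true one when the contamination level is unknown. This also gives the best worst-case probability with which a rule can select the correct model. To our knowledge this quantity has not been studied before. All proofs are in the Supplementary Material at the end of the paper.

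## 2. Weak oracle properties

### 2·1. *Models and conditions*

Let $x\sim N(0,\Sigma)$ in $\mathbb R^d$. Given $x$, the response has density $f_\beta=\exp\{y\eta-b(\eta)\}$ with respect to a fixed measure, where $\eta=x^{\rm T}\beta$. We consider the normal model with unit variance, the logistic model and the Poisson model, for which $b(\eta)$ is $\eta^2/2$, $\log(1+e^\eta)$ and $e^\eta$. The joint law is $F_\beta$, and $P\phi$ denotes the expectation of $\phi$ under $P$. The data are $n$ independent observations from a member of
$$
\mathcal F_\epsilon(\beta)=\{(1-\epsilon)F_\beta+\epsilon G:\ G\text{ arbitrary}\}=\{P:\ P\ge(1-\epsilon)F_\beta\}.
$$

Write $\|\beta\|=(\beta^{\rm T}\Sigma\beta)^{1/2}$, and let $\sigma_j^2=1/(\Sigma^{-1})_{jj}$ be the variance of $x_j$ given the other covariates $x_{-j}$. With $e_j$ the $j$th coordinate vector, put $\xi_j=\sigma_j\Sigma^{-1}e_j$. Then $x^{\rm T}\xi_j$ is standard normal and independent of $x_{-j}$, and $\xi_j^{\rm T}\Sigma\beta=\sigma_j\beta_j$. We measure errors by
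$$
|\beta|_\infty=\max_j\sigma_j|\beta_j|\le\|\beta\|.
$$
Let $r_n=\{k\log(dn)/n\}^{1/2}$, where $k$ and $d$ may depend on $n$. We use the following conditions:

*Condition* 1. the matrix $\Sigma$ is known and has eigenvalues in $[1/c_0,c_0]$ for a constant $c_0$;

*Condition* 2. the parameter lies in the known set $\mathcal B=\{\beta:|\mathrm{supp}\,\beta|\le k,\ \tau\le\|\beta\|\le R\}$, where $2\le k\le d$ and $R>2\tau>0$ are constants;

*Condition* 3. the tolerated level $\epsilon_0$, which may depend on $n$, satisfies $n^\alpha r_n\le\epsilon_0\le\bar\epsilon$ for constants $\alpha>0$ and $\bar\epsilon<1$. The actual level satisfies $0\le\epsilon_n=o(\epsilon_0)$.

For fixed $\epsilon_0$, Condition 3 allows $k\log(dn)$ to be any power of $n$ below one. Our lower bounds remain valid if less is known about the design. The upper bounds use its exact distribution.

We call an estimator $\hat\beta$ *sparse at radius* $\epsilon_0$ if
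$$
\sup_{\beta\in\mathcal B}\ \sup_{P\in\mathcal F_{\epsilon_0}(\beta)}\mathrm{pr}_P(\mathrm{supp}\,\hat\beta\not\subset\mathrm{supp}\,\beta)\to0 .
$$

### 2·2. *A lower bound*

The results are expressed through the functions in Table 1. In each model $\log q(u)\sim\ell(u)$ and $q\{u+O(\log u)\}\sim q(u)$ as $u\to\infty$.

Table 1. *Functions that determine the bounds*

| Model | $h(\epsilon)$ | $q(u)$ | $\ell(u)$ |
|---|---|---|---|
| Normal | $-\log(1-\epsilon)$ | $u$ | $\log(1+u)$ |
| Logistic | $\log\{(1+\epsilon)/(1-\epsilon)\}$ | $(2u)^{1/2}$ | $\tfrac12\log(1+u)$ |
| Poisson | $-\log(1-\epsilon)$ | $(e\tau)^{-1}(8u)^{1/2}\exp\{\tau(u/2)^{1/2}\}$ | $\tau(u/2)^{1/2}$ |

With the convention $\epsilon_0/0=\infty$, define
$$
\delta_n^*=\frac{h(\epsilon_0)}{q(u_n)},\qquad u_n=\log\min\Big(n\epsilon_0^2,\ \frac{\epsilon_0}{\epsilon_n}\Big).\tag{1}
$$
Condition 3 implies that $u_n\to\infty$.

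**Theorem 1.** *Assume Conditions 1–3, and suppose that column $j$ of $\Sigma^{-1}$ has fewer than $k$ nonzero entries. Let $\hat\beta$ be sparse at radius $\epsilon_0$, and fix $\gamma\in(0,1)$. Then there are sequences $\beta\in\mathcal B$ and $P\in\mathcal F_{\epsilon_n}(\beta)$ such that*
$$
\sigma_j\beta_j=(1-\gamma)\delta_n^*,\qquad \mathrm{pr}_P(\hat\beta_j=0)\to1 .
$$

The assumption on $\Sigma$ holds for independent covariates, and for correlations $\rho^{|i-j|}$ if $k\ge4$. The proof uses sparsity only at a parameter with a single nonzero coefficient of constant size. Requiring sparsity only under a minimum signal condition would therefore not avoid the bound.

### 2·3. *An estimator that attains the bound*

To decide on variable $j$, we count the observations in a rare region. Every model without this variable must give the region a certain probability, while the fitted model gives it less.

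Take $\theta\in\mathcal B$, $j\in\mathrm{supp}\,\theta$ and $u\ge u_*$, where $u_*$ is a large constant. Put
$$
s=\sigma_j|\theta_j|,\quad z=\mathrm{sign}(\theta_j)\,x^{\rm T}\xi_j,\quad\theta^\circ=\theta-\sigma_j\theta_j\xi_j,\quad\eta_0=x^{\rm T}\theta^\circ,\quad\mu_0=b'(\eta_0),
$$
so that $\theta_j^\circ=0$ and $x^{\rm T}\theta=\eta_0+sz$. Let $v=u-3\log u$. In the normal and logistic models, respectively, define $\phi=\phi_{\theta,j,u}$ by
$$
\phi=1\{z(y-\eta_0)\le-v\},\qquad \phi=1\{|\eta_0|\le1/u,\ (2y-1)z\le-(2v)^{1/2}\}.
$$
In the Poisson model with $s>\tau/2$, use the logistic formula with $\min(y,1)$ in place of $y$. For $s\le\tau/2$, put $w=(8u)^{1/2}/\tau$ and
$$
\phi=1\big[\eta_0\ge\|\theta^\circ\|\{2(v-w)\}^{1/2}\big]\ 1\{z\,\mathrm{sign}(y-\mu_0)\le-w^{1/2}\}\ \varphi(y,\eta_0).\tag{2}
$$
To obtain $\varphi$, start from the indicator of $|y-\mu_0|\ge(w\mu_0)^{1/2}$. Shorten one of its two tails from the inside, allowing a fractional value at one integer, until $(y-\mu_0)\varphi$ has mean zero under the Poisson law with mean $\mu_0$. This is the classical unbiased two-sided test (Lehmann & Romano, 2005, § 4.2). In all cases let $p=F_{\theta^\circ}\phi$.

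Let $\mathcal B_n\subset\mathcal B$ be a $1/n$-net for $\|\cdot\|$ with at most $d^k(1+2Rn)^k$ points. Let $\mathcal T$ consist of the functions $1(f_\theta>f_{\theta'})$ and $\phi_{\theta,j,u}$, for $\theta,\theta'\in\mathcal B_n$, $j\in\mathrm{supp}\,\theta$ and integers $u\in[u_*,\log n]$, together with one minus each of them. By Hoeffding's inequality there is a constant $K_1$ such that the empirical distribution $P_n$ satisfies
$$
\max_{\phi\in\mathcal T}|P_n\phi-P\phi|\le K_1r_n\tag{3}
$$
with probability at least $1-1/n$, for every $P$. The same holds for the empirical distributions $P_n'$ of the first $\lfloor n/2\rfloor$ observations and $P_n''$ of the rest.

Following Yatracos (1985), let the initial estimator $\tilde\beta$ minimize $\max_{\phi\in\mathcal T}|F_\theta\phi-P_n'\phi|$ over $\theta\in\mathcal B_n$. For $j\in\mathrm{supp}\,\tilde\beta$, set $\hat\beta_j=\tilde\beta_j$ if, for some integer $u\in[u_*,\log n]$,
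$$
P_n''\phi_{\tilde\beta,j,u}<(1-\epsilon_0)p-4(p\log n/n)^{1/2}.\tag{4}
$$
Set all other coefficients to zero. This estimator uses $\epsilon_0$ but not $\epsilon_n$.

**Theorem 2.** *Under Conditions 1–3, the estimator $\hat\beta$ has the following properties:*

(a) *it is sparse at radius $\epsilon_0$;*

(b) *for every $\gamma>0$, $\mathrm{pr}_P\{|\hat\beta-\beta|_\infty\le(1+\gamma)\delta_n^*\}\to1$ uniformly over $\beta\in\mathcal B$ and $P\in\mathcal F_{\epsilon_n}(\beta)$.*

For a fixed radius and clean data, the optimal errors in the normal and logistic models are thus asymptotic to
$$
\frac{-\log(1-\epsilon_0)}{\log n},\qquad\frac{\log\{(1+\epsilon_0)/(1-\epsilon_0)\}}{(2\log n)^{1/2}} .
$$
In the Poisson model the error is smaller than every negative power of $\log n$, but larger than every negative power of $n$. Neither $k$ nor $d$ appears in (1). The initial estimator requires an exhaustive search, and we make no claim of computational efficiency.

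### 2·4. *The largest neighbourhood*

Solving (1) for $\epsilon_0$ answers the first question of § 1.

**Corollary 1.** *Assume Conditions 1 and 2 and the assumption on $\Sigma$ in Theorem 1. Let $\delta_n=n^{-\zeta+o(1)}$ with $0<\zeta<1/2$, and let $r_n\le n^{-\zeta-\alpha}$ for some $\alpha>0$. Consider estimators with $\mathrm{pr}_{F_\beta}(|\hat\beta-\beta|_\infty\le\delta_n)\to1$ uniformly on $\mathcal B$. The largest radius at which such an estimator can be sparse is*

(a) *$\{1+o(1)\}(1-2\zeta)\,\delta_n\log n$ in the normal model;*

(b) *$\{1+o(1)\}\,\delta_n\{(1/2-\zeta)\log n\}^{1/2}$ in the logistic model;*

(c) *$\delta_n\exp[\{1+o(1)\}\tau\{(1/2-\zeta)\log n\}^{1/2}]$ in the Poisson model.*

In these models, therefore, no estimator has the weak oracle properties of Avella-Medina & Ronchetti (2018), with $\zeta>0$, uniformly on a neighbourhood of fixed radius. The radius must shrink polynomially. It can nevertheless exceed the error by an unbounded factor, whereas their shrinking-neighbourhood results take it to be of smaller order than the tuning parameter.

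## 3. Tuning parameter selection

### 3·1. *How many models must be reported?*

One might hope to avoid fixing $\epsilon_0$ by letting the data choose the threshold, and to recover the support whenever the signal is well above the bias. To formalize this, let $m(\beta)=\min\{\sigma_j|\beta_j|:\beta_j\ne0\}$ and
$$
\mathcal M_n=\{(\beta,P):\ \beta\in\mathcal B,\ \ P\in\mathcal F_\epsilon(\beta)\text{ and }m(\beta)\ge\max(s_n,C_n\epsilon)\text{ for some }\epsilon\}.
$$
Write $U_n=\log(1/s_n)$. We assume the following:

*Condition* 4. $s_n\to0$, $s_n\ge C_nr_n$, $k\ge U_n$, $\log C_n=o(U_n)$ and $C_n\ge C_0$, where $C_0\ge e$ is a sufficiently large constant depending only on the model, $c_0$, $\tau$ and $R$.

If $\epsilon$ is given, selection on $\mathcal M_n$ is easy. By Lemma 4 below, thresholding $\sigma_j|\tilde\beta_j|$ at $\max(s_n,C_n\epsilon)/2$ recovers the support with probability tending to one. If $\epsilon$ is not given, the relevant quantity is
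$$
L_n=\int_0^{U_n}\frac{{\rm d}u}{\log C_n+\ell(u)},\tag{5}
$$
which tends to infinity. For constant $C_n$,
$$
L_n\sim\frac{U_n}{\log U_n}\ \ \text{(normal)},\qquad L_n\sim\frac{2U_n}{\log U_n}\ \ \text{(logistic)},\qquad L_n\sim\frac{(8U_n)^{1/2}}{\tau}\ \ \text{(Poisson)}.
$$

**Theorem 3.** *Under Conditions 1, 2 and 4, there are a single distribution $P$ and parameters $\beta^1,\ldots,\beta^L$ with distinct supports such that $(\beta^l,P)\in\mathcal M_n$ for every $l$, and $L\ge\{1-o(1)\}L_n$.*

The obstruction is one of identifiability. The weaker coefficients can be explained as contamination of a model containing only the stronger ones, and this can happen at many scales at once. The next theorem shows that (5) counts these scales exactly to first order, and that sampling error adds nothing.

### 3·2. *A shortest path of models*

Call $\beta\in\mathcal B$ *compatible* with the data if $m(\beta)\ge s_n$ and
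$$
\{1-m(\beta)/C_n\}F_\beta\phi\le P_n\phi+K_1r_n\qquad(\phi\in\mathcal T).\tag{6}
$$
This compares the weakest signal with an empirical version of the mixture index of fit of Rudas et al. (1994). Let $\hat{\mathcal L}$ be the set of supports of compatible parameters.

**Theorem 4.** *Under Conditions 1, 2 and 4, the following properties hold:*

(a) *coverage, i.e., $\mathrm{pr}_P(\mathrm{supp}\,\beta\in\hat{\mathcal L})\ge1-1/n$ for all $(\beta,P)\in\mathcal M_n$;*

(b) *for large $n$ and uniformly over all samples, the models in $\hat{\mathcal L}$ are nested and number at most $\{1+o(1)\}L_n$.*

**Corollary 2.** *Assume Conditions 1, 2 and 4. Among possibly randomized procedures that report at most $M_n\ge1$ models, the largest worst-case probability over $\mathcal M_n$ of including the true model is $\{1+o(1)\}\min(1,M_n/L_n)$.*

The case $M_n=1$ covers information criteria, crossvalidation and any other rule for choosing a point on a solution path. The worst-case probability of correct selection tends to zero for all of them. This does not conflict with good performance against particular contaminations, as in the simulations of Avella-Medina & Ronchetti (2018).

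For constant $C_n$, the Poisson model needs the fewest candidates and the logistic model the most. A heavy-tailed likelihood score makes it harder to disguise a real coefficient as contamination.

## 4. Numerical examples

The construction behind Theorem 1 also gives finite-sample bounds. Let $\Sigma=I$ and $\beta=(1,s,0,\ldots,0)^{\rm T}$. Consider any rule whose probability of selecting a false variable is at most 0·05 under 10% contamination of any model with one active variable.

In the normal model take $s=$ 0·005 and $\beta'=e_1$. The normal calculation in Lemma 2 shows that $f_\beta\ge e^{-0.105}f_{\beta'}$ outside a set of $F_{\beta'}$-probability at most $10^{-9}$. The law with density proportional to $\max(f_\beta,e^{-0.105}f_{\beta'})$ therefore belongs to $\mathcal F_{0.1}(\beta')$ and is within $10^{-9}$ of $F_\beta$ in total variation. With $10^7$ clean observations, the rule selects the second variable with probability at most 0·06. Its coefficient is more than 15 standard errors from zero.

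In the logistic model take $s=1/30$, $\epsilon=\tanh(0.1)<0.1$ and $\beta'=(1+\epsilon)e_1$. Then $f_\beta\ge(1-\epsilon)f_{\beta'}$ unless $|x_2|>6$, an event of probability below $2\times10^{-9}$. With $10^6$ clean observations the selection probability is at most 0·052. The coefficient is again about 15 standard errors from zero.

Bounded covariates can make matters worse. If $|x_j|\le1$ in the logistic model, then $f_\beta\ge e^{-|\beta_j|}f_{\beta-\beta_je_j}$ everywhere. A coefficient of size $-\log(1-\epsilon_0)$ is then indistinguishable from contamination at every sample size.

## Supplementary material

### S·1. *Preliminary lemmas*

The letters $K$ and $c$ denote positive constants that do not depend on $n$, $k$, $d$ or $C_n$. The standard normal upper tail is $\bar\Phi$. Integrals of densities are with respect to the product of the law of $x$ and the dominating measure for $y$. The concentration inequalities used are in Boucheron et al. (2013, Ch. 2).

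**Lemma 1.** *For $\|\beta\|,\|\beta'\|\le R$ and each fixed $N\ge1$,*
$$
F_\beta|\log(f_\beta/f_{\beta'})|^N\le K\|\beta-\beta'\|^N,\qquad c\|\beta-\beta'\|\le\mathrm{TV}(F_\beta,F_{\beta'})\le K\|\beta-\beta'\|.
$$

*Proof.* Let $\eta$ and $\eta'$ be the two linear predictors. The log ratio is at most $|\eta-\eta'|\{|y|+|b'(\eta)|+|b'(\eta')|\}$ in absolute value. The second factor has bounded moments of all orders, so the Cauchy–Schwarz inequality gives the first claim. The upper bound on total variation follows from $1-e^{-t}\le t$.

The function $\pi(\eta)=\mathrm{pr}(y>0\mid\eta)$ has a positive continuous derivative in each model. The event $E=\{|\eta|,|\eta'|\le3R\}$ has probability at least $3/4$. Hence
$$
\mathrm{TV}(F_\beta,F_{\beta'})\ge F_\beta|\pi(\eta)-\pi(\eta')|\ge cF_\beta(|\eta-\eta'|1_E)\ge c\{(2/\pi)^{1/2}-1/2\}\|\beta-\beta'\|,
$$
where the last step applies the Cauchy–Schwarz inequality on the complement of $E$. □

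The next lemma bounds the mass needed to disguise a small signal as contamination.

**Lemma 2.** *Fix $\gamma\in(0,1)$ and $\bar\epsilon<1$. The following holds for all sufficiently large $u$. Let $0<\epsilon\le\bar\epsilon$ and $\beta=\beta^\circ+\Delta$, where*
$$
\Delta^{\rm T}\Sigma\beta^\circ=0,\qquad0<\|\beta^\circ\|\le\tau,\qquad0<\|\Delta\|\le(1-\gamma)h(\epsilon)/q(u).
$$
*Put $\beta'=(1+\epsilon)\beta^\circ$ in the logistic model and $\beta'=\beta^\circ$ otherwise. Then $D=(1-\epsilon-f_\beta/f_{\beta'})_+$ satisfies*
$$
F_{\beta'}D\le\epsilon e^{-u},\qquad F_{\beta'}D^2\le\epsilon^2e^{-u}.
$$

*Proof.* Write $s=\|\Delta\|$, $z=x^{\rm T}\Delta/s$, $\eta_0=x^{\rm T}\beta^\circ$, $\Lambda=\log(f_{\beta'}/f_\beta)$ and $\lambda=-\log(1-\epsilon)$. Probabilities are under $F_{\beta'}$. It suffices to show that
$$
\mathrm{pr}(\Lambda>e^{t/4}\lambda)\le e^{-u-t}\qquad(t\ge0,\ e^{t/4}\epsilon\le1).\tag{S1}
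$$
Indeed, $1-e^{-a\lambda}\le a\epsilon$ for $a\ge1$. Thus (S1) gives $\mathrm{pr}\{D>(a-1)\epsilon\}\le a^{-4}e^{-u}$ for all $a\ge1$, the case $a\epsilon>1$ being trivial. Integration yields both claims.

In this proof put $v=u+t$. For large $u$ we have $q(v)\le e^{t/4}q(u)$, so
$$
sq(v)\le(1-\gamma)e^{t/4}h(\epsilon)\le K.\tag{S2}
$$

*Normal model.* Here
$$
\Lambda=-sz(y-\eta_0)+s^2z^2/2\le s(1+s)\{z^2+(y-\eta_0)^2\}/2 .
$$
The variable $\{z^2+(y-\eta_0)^2\}/2$ is standard exponential. Hence $\Lambda\le(1+s)sq(v)$ with probability at least $1-e^{-v}$. Since $s\le K/u$, (S2) gives (S1).

*Logistic model.* Write $h=h(\epsilon)$ and $a=e^{\eta_0}$. If $|sz|\le h$, then
$$
(1-\epsilon)(1+e^{\eta_0+sz})\le1-\epsilon+(1+\epsilon)a\le1+a^{1+\epsilon},
$$
because $a^{1+\epsilon}$ lies above its tangent at $a=1$. This says that $\Lambda\le\lambda$ when $y=0$, and the case $y=1$ follows by changing signs. The loglikelihood is 1-Lipschitz in $\eta$, so in general $\Lambda\le\lambda+(|sz|-h)_+$. With probability at least $1-e^{-v}$,
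$$
|sz|\le s(2v)^{1/2}\le h(1+t/u)^{1/2}.
$$
As $h\le2\lambda$, we then have $\Lambda\le\lambda(1+t/u)\le e^{t/4}\lambda$.

*Poisson model.* Put $\mu_0=e^{\eta_0}$ and $g=\eta_0/\|\beta^\circ\|$. Define $T\ge0$ by $|y-\mu_0|=(2\mu_0T)^{1/2}+T$. Bernstein's inequality for the Poisson law gives $\mathrm{pr}(T>a\mid x)\le2e^{-a}$. With $W=T+z^2/2$ it follows that
$$
E\exp\{a(W+g^2/2)\}\le2(1-a)^{-2}\qquad(0<a<1).
$$
Take $\bar v=v+3\log v$ and $a=1-1/\bar v$. For large $u$, Markov's inequality shows that $W+g^2/2\le\bar v$ with probability at least $1-e^{-v}$.

On this event, with $\bar w=(8\bar v)^{1/2}/\tau$, concavity of the square root gives
$$
\mu_0^{1/2}\le\exp[\tau\{(\bar v-W)/2\}^{1/2}]\le\exp\{\tau(\bar v/2)^{1/2}-W/\bar w\}.
$$
Maximizing over $W$, we obtain $W\mu_0^{1/2}\le q(\bar v)$ and $W\mu_0\le Kq(\bar v)^2/\bar w$. Moreover $|z|(2T)^{1/2}\le W$, and $|sz|\le1$ by (S2). Therefore
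$$
\begin{aligned}
\Lambda&=-sz(y-\mu_0)+\mu_0(e^{sz}-1-sz)\\
&\le s\{W\mu_0^{1/2}+(2\bar v)^{3/2}\}+2s^2W\mu_0\le\{1+o(1)\}sq(v),
\end{aligned}
$$
uniformly in $t$ as $u\to\infty$. Now (S2) gives (S1). □

The converse is provided by the functions of § 2·3.

**Lemma 3.** *Let $\theta\in\mathcal B$, $j\in\mathrm{supp}\,\theta$ and $\phi=\phi_{\theta,j,u}$.*

(a) *For $u\ge u_*$, we have $F_{\beta'}\phi\ge p\ge e^{-u}$ for every $\beta'\in\mathbb R^d$ with $\beta_j'=0$.*

(b) *Fix $\gamma>0$ and $\bar\epsilon<1$. For all sufficiently large $u$, uniformly in $\theta$, $j$ and $0<\epsilon\le\bar\epsilon$,*
$$
\sigma_j|\theta_j|\ge(1+\gamma)h(\epsilon)/q(u)\quad\text{implies}\quad F_\theta\phi\le(1-\epsilon)p .
$$

*Proof.* We use the notation of § 2·3. If $\beta_j'=0$, then under $F_{\beta'}$ the variable $z$ is standard normal and independent of $(x_{-j},y)$, and $\eta_0$ is a function of $x_{-j}$. By convexity of $b$,
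$$
f_\theta/f_{\theta^\circ}\le\exp\{sz(y-\mu_0)\}.\tag{S3}
$$
We also use $\bar\Phi(a)\ge ca^{-1}e^{-a^2/2}$ for $a\ge1$.

*Normal model.* Under $F_{\beta'}$ the residual $y-\eta_0$ is centred normal with variance at least one, with equality when $\beta'=\theta^\circ$. Hence $F_{\beta'}\phi\ge p\ge\bar\Phi(v^{1/2})^2\ge e^{-u}$. By (S3), $F_\theta\phi\le e^{-sv}p$, which gives (b).

*Logistic model.* Independence gives
$$
F_{\beta'}\phi=p=\mathrm{pr}(|\eta_0|\le1/u)\,\bar\Phi\{(2v)^{1/2}\}\ge cu^{-3/2}e^{-v}\ge e^{-u}.
$$
Put $a=s(2v)^{1/2}$. Monotonicity of $b'$ and the identity
$$
b'(\eta_0-a)+b'(-\eta_0-a)=1-\frac{\sinh a}{\cosh a+\cosh\eta_0}
$$
show that $F_\theta\phi\le p\{1-\tanh(a/2)/\cosh(1/u)\}$. For large $u$, $a\ge(1+\gamma/2)h(\epsilon)$. Also $\tanh\{h(\epsilon)/2\}=\epsilon$, and $\tanh\{(1+\gamma/2)t\}/\tanh t$ is bounded below by a constant greater than one for $0<t\le h(\bar\epsilon)/2$. This proves (b).

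*Poisson model with $s>\tau/2$.* Part (a) is as in the logistic case. With the same $a$, we have $F_\theta\phi\le p\{\exp(-e^{a-1})+e^{1-a}\}=o(p)$, which gives (b).

*Poisson model with $s\le\tau/2$.* Now $\|\theta^\circ\|\ge\tau/2$, so $\mu_0\ge\exp(cu^{1/2})$ on the first event in (2). Fix such an $\eta_0$. Let $E_0$ denote expectation under the Poisson law with mean $\mu_0$, and put $\rho=E_0\varphi$.

By Stirling's formula, the probability of an integer $i$ with $|i-\mu_0|\le\mu_0^{3/5}$ is
$$
(2\pi\mu_0)^{-1/2}\exp\{-(i-\mu_0)^2/(2\mu_0)+o(1)\}.
$$
Sum this over $\pm(i-\mu_0)/\mu_0^{1/2}\in[w^{1/2},w^{1/2}+w^{-1/2}]$. Each of the two original tails is seen to have probability at least $cw^{-1/2}e^{-w/2}$. One of them is left intact, so $\rho$ obeys the same bound, and
$$
p\ge\bar\Phi[\{2(v-w)\}^{1/2}]\ \bar\Phi(w^{1/2})\ cw^{-1/2}e^{-w/2}\ge cu^{-1}e^{-v}\ge e^{-u}.
$$

The test $\varphi$ vanishes inside an interval and equals one outside it. The likelihood ratio $Q(y)$ of any other Poisson law is convex in $y$. Let $Q_1$ be the affine function that agrees with $Q$ at the endpoints of the interval. Then $(\varphi-\rho)(Q-Q_1)\ge0$, while $E_0\{(\varphi-\rho)Q_1\}=0$ by construction. Thus $E_0(\varphi Q)\ge\rho$. Applying this conditionally on $x_{-j}$, and using the independence of $z$, gives $F_{\beta'}\phi\ge p$.

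Finally, (S3) gives $F_\theta\phi\le e^{-sq_0}p$, where $q_0=w\exp[\|\theta^\circ\|\{(v-w)/2\}^{1/2}]$. If $s>1/u$, then $sq_0\to\infty$ uniformly. If $s\le1/u$, then $\|\theta^\circ\|\ge\tau-O(u^{-2})$ and
$$
\{(v-w)/2\}^{1/2}=(u/2)^{1/2}-1/\tau+o(1),
$$
so $q_0\ge\{1-o(1)\}q(u)$. In both cases (b) follows. □

**Lemma 4.** *If $\beta\in\mathcal B$ and $P\in\mathcal F_\epsilon(\beta)$, then $\|\tilde\beta-\beta\|\le K(\epsilon+r_n)$ with probability at least $1-1/n$.*

*Proof.* Let $\theta$ be a net point nearest to $\beta$. By Lemma 1 and (3), $\max_{\mathcal T}|F_\theta\phi-P_n'\phi|\le\epsilon+Kr_n$. The minimizer $\tilde\beta$ satisfies the same bound. Taking $\phi=1(f_\theta>f_{\tilde\beta})$ gives $\mathrm{TV}(F_\theta,F_{\tilde\beta})\le2(\epsilon+Kr_n)$, and Lemma 1 completes the proof. □

### S·2. *Proofs for § 2*

*Proof of Theorem 1.* Take $i\ne j$, $\beta^\circ=\tau e_i/\|e_i\|$ and $\beta=\beta^\circ+(1-\gamma)\delta_n^*\xi_j$. For large $n$, $\beta\in\mathcal B$, and $\sigma_j\beta_j$ has the required value.

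Put $\epsilon'=(1-\kappa)\epsilon_0$ and $u=u_n+\log u_n$. The ratio $h(\epsilon')/h(\epsilon_0)$ tends to one as $\kappa\to0$, uniformly in $\epsilon_0\le\bar\epsilon$, and $q(u)\sim q(u_n)$. For a small fixed $\kappa>0$, Lemma 2 therefore applies with $\gamma/2$, $\epsilon'$ and $u$. It provides $\beta'\in\mathcal B$ with $\beta_j'=0$.

Let $P$ have density $g/Z$, where
$$
g=\max\{f_\beta,(1-\epsilon')f_{\beta'}\}=f_\beta+Df_{\beta'},\qquad Z=\int g\le1+\epsilon_0e^{-u}.
$$
Then $P\ge(1-\epsilon'-\epsilon_0e^{-u})F_{\beta'}$, so $P\in\mathcal F_{\epsilon_0}(\beta')$ for large $n$. Sparsity gives $\mathrm{pr}_P(\hat\beta_j=0)\to1$.

For those $n$ with $u_n=\log(\epsilon_0/\epsilon_n)$, we have $Z\le1+\epsilon_n$. Hence $P\in\mathcal F_{\epsilon_n}(\beta)$, as required.

For the other $n$ we have $u_n=\log(n\epsilon_0^2)$, and
$$
\int(g^{1/2}-f_\beta^{1/2})^2\le\int\frac{(g-f_\beta)^2}{g}=\frac{F_{\beta'}D^2}{1-\epsilon'}\le\frac{K}{nu_n}.
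$$
By the triangle inequality in $L^2$, normalizing $g$ at most doubles the distance between the square roots. The squared Hellinger distance between $P$ and $F_\beta$ is thus $o(1/n)$, so the total variation distance between their $n$-fold products tends to zero. The conclusion holds with $F_\beta$ in place of $P$. □

*Proof of Theorem 2.* Condition on the first half of the sample. There are at most $k\log n\le n\log n$ tests.

(a) If $\beta_j=0$ and $P\in\mathcal F_{\epsilon_0}(\beta)$, Lemma 3(a) gives $P\phi\ge(1-\epsilon_0)p$. An average of $n'$ independent copies of a $[0,1]$-valued variable with mean at least $a$ falls below $a-t$ with probability at most $\exp\{-n't^2/(2a)\}$. Each event (4) therefore has probability at most $n^{-4}$, and a union bound applies.

(b) Take $u=\lfloor u_n-2\log u_n\rfloor$, so that $p\ge u_n^2e^{-u_n}$. The function $t^2e^{-t}$ decreases for $t\ge2$, while $u_n\le\log(n\epsilon_0^2)$ and $n\epsilon_0^2\ge n^{2\alpha}$. Hence $p\ge c(\log n)^2/(n\epsilon_0^2)$, and
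$$
\epsilon_n+(p\log n/n)^{1/2}+\log n/n=o(\epsilon_0p).\tag{S4}
$$
By Lemma 4 and Condition 3, with probability at least $1-1/n$,
$$
\|\tilde\beta-\beta\|\le K\epsilon_0e^{-\alpha u_n}=o(\delta_n^*).\tag{S5}
$$
Here we used $u_n\le\log n$ and the fact that Condition 3 forces $\alpha\le1/2$. It remains to show that all $j$ with $\sigma_j|\beta_j|>(1+\gamma)\delta_n^*$ are retained.

For such $j$, a small fixed $\kappa>0$ and large $n$, (S5) gives $\sigma_j|\tilde\beta_j|\ge(1+\gamma/2)h\{(1+\kappa)\epsilon_0\}/q(u)$. By Lemma 3(b), the function $\phi=\phi_{\tilde\beta,j,u}$ satisfies
$$
F_{\tilde\beta}\phi\le\{1-(1+\kappa)\epsilon_0\}p .
$$
Let $\Lambda=\log(f_\beta/f_{\tilde\beta})$ and $t=\epsilon_0/u_n$, and fix $N>1/\alpha$. By Lemma 1 and (S5),
$$
F_\beta\phi-e^tF_{\tilde\beta}\phi\le F_\beta(\Lambda-t)_+\le t^{1-N}F_\beta|\Lambda|^N\le K\epsilon_0u_n^Ne^{-N\alpha u_n}=o(\epsilon_0p).
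$$
Thus $P\phi\le F_\beta\phi+\epsilon_n\le[1-\{1+\kappa-o(1)\}\epsilon_0]p$. By Bernstein's inequality and (S4), $P_n''\phi\le P\phi+o(\epsilon_0p)$ with probability at least $1-n^{-2}$, and then (4) holds. A union bound over $j$ finishes the proof. □

*Proof of Corollary 1.* Take $\epsilon_n=0$ and $\epsilon_0=n^{-\zeta+o(1)}$. Condition 3 holds with $\alpha/2$, and $u_n\sim(1-2\zeta)\log n$. Also $h(\epsilon_0)\sim2\epsilon_0$ in the logistic model and $h(\epsilon_0)\sim\epsilon_0$ otherwise. Theorem 2 gives attainability when $\limsup\delta_n^*/\delta_n<1$, and Theorem 1 excludes it when $\liminf\delta_n^*/\delta_n>1$. Substitution in (1) gives the stated radii. Larger radii are excluded because the neighbourhoods are nested. □

### S·3. *Proofs for § 3*

Write $C=C_n$, $U=U_n$ and $J(u)=\int_0^u\{\log C+\ell(t)\}^{-1}{\rm d}t$, so that $L_n=J(U)$. Matching several contaminated models through their upper envelope extends the two-point argument of Chen et al. (2018); see also Lemma 3.3 of Diakonikolas et al. (2026b). In our construction each model has its own contamination level.

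*Proof of Theorem 3.* Fix $\gamma\in(0,1)$ and a large constant $A\ge1$. Define
$$
t_1=A,\qquad t_{l+1}=t_l+(1+\gamma)\{\log C+\ell(t_l)\},
$$
and let $L$ be the last index with $t_L\le U-\log U$. Since $t_l\ge l$, we have $L+1\le U\le k$ for large $n$. Also $J(t_{l+1})-J(t_l)\le1+\gamma$ and $J(U)-J(U-\log U)=O(1)$, so
$$
L\ge\{L_n-O(1)\}/(1+\gamma).\tag{S6}
$$

Put $a_l=s_ne^{t_l}\le1/U$ for $l\le L$, and $a_{L+1}=\tau$. For large $A$ and $n$,
$$
\sum_{i<l}a_i\le2a_{l-1}\le a_l/(2c_0)\qquad(2\le l\le L+1).
$$
Orthonormalize $e_{L+1},e_L,\ldots,e_1$ in this order, in the inner product defined by $\Sigma$, to obtain $\omega_{L+1},\ldots,\omega_1$. Define
$$
\theta^l=\sum_{i=l}^{L+1}a_i\omega_i,\qquad\epsilon^{(l)}=\frac{a_l}{4c_0C}\qquad(l=1,\ldots,L).
$$
The $i$th coordinate of $\omega_{i'}$ vanishes for $i'>i$. Moreover $\sigma_i(\omega_i)_i\ge1/c_0$ and $|\omega_{i'}|_\infty\le1$. Hence $\sigma_i\theta_i^l\ge a_i/(2c_0)$ for $l\le i\le L+1$, so
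$$
\mathrm{supp}\,\theta^l=\{l,\ldots,L+1\},\qquad m(\theta^l)\ge a_l/(2c_0)\ge\max(s_n,2C\epsilon^{(l)}).\tag{S7}
$$

For large $n$, $\tau\le\|\theta^l\|\le\bar\tau=(1+\gamma/4)\tau$. Let $\bar q$ be $q$ with $\bar\tau$ in place of $\tau$. By concavity of $\ell$, for $l\ge2$,
$$
t_l-t_{l-1}\ge\frac{1+\gamma}{1+2\ell'(A)}\{\log C+\ell(t_l)\}\ge\log\{16c_0C\,\bar q(t_l+2\log t_l)\}.
$$
The second inequality holds for large $A$, because $\ell'(A)\to0$ and $\log\bar q(t+2\log t)\le\{1+\gamma/4+o(1)\}\ell(t)$. Consequently
$$
\|\theta^1-\theta^l\|\le2a_{l-1}\le\epsilon^{(l)}/\{2\bar q(t_l+2\log t_l)\}.
$$

Put $\beta^1=\theta^1$. The vector $\theta^1-\theta^l$ is orthogonal to $\theta^l$, and $h(\epsilon)\ge\epsilon$. Lemma 2 therefore applies with $\bar\tau$ in place of $\tau$, $1/2$ in place of $\gamma$, and $u=t_l+2\log t_l$. It gives $\beta^l\in\mathcal B$, equal to $\theta^l$ or $(1+\epsilon^{(l)})\theta^l$, such that
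$$
\int\{(1-\epsilon^{(l)})f_{\beta^l}-f_{\beta^1}\}_+\le\epsilon^{(l)}e^{-t_l}t_l^{-2}\le\epsilon^{(1)}l^{-2}\qquad(2\le l\le L).
$$
The function $\max\{f_{\beta^1},\max_{l\ge2}(1-\epsilon^{(l)})f_{\beta^l}\}$ thus has integral at most $1+\epsilon^{(1)}$. Let $P$ be its normalization. Then $P\ge(1-2\epsilon^{(l)})F_{\beta^l}$ for every $l$, so $(\beta^l,P)\in\mathcal M_n$ by (S7). As $\gamma$ was arbitrary, (S6) completes the proof. □

*Proof of Theorem 4.* If $(\beta,P)\in\mathcal M_n$, then $P\ge\{1-m(\beta)/C\}F_\beta$. Thus (3) implies (6), which proves (a).

For (b), recall that $\mathcal T$ is closed under $\phi\mapsto1-\phi$ and that $r_n\le s_n/C$. By (6) and Lemma 1, a net point $\theta$ nearest to a compatible $\beta$ satisfies
$$
\max_{\phi\in\mathcal T}|F_\theta\phi-P_n\phi|\le Km(\beta)/C.\tag{S8}
$$
Let $\beta$ and $\beta'$ be compatible, with $m(\beta)\le m(\beta')$ and nearest net points $\theta$ and $\theta'$. Apply (S8) to both with $\phi=1(f_\theta>f_{\theta'})$. By Lemma 1, for large enough $C_0$,
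$$
\|\beta-\beta'\|\le Km(\beta')/C\le m(\beta')/4.\tag{S9}
$$
It follows that $\mathrm{supp}\,\beta'\subset\mathrm{supp}\,\beta$, and that $m(\beta)\le m(\beta')/4$ if the supports differ. In particular the models are nested.

Choose one compatible parameter for each support. Order these as $\beta^1,\ldots,\beta^L$ so that $m_l=m(\beta^l)$ increases, and put $t_l=\log(m_l/m_1)$. Then $t_l-t_{l-1}\ge\log4$, and $t_L\le U+\log R\le\log n$ for large $n$. Let $\theta$ be a net point nearest to $\beta^1$.

Fix $\gamma\in(0,1)$ and a large constant $A$, and consider $l$ with $t_l\ge A$. Choose $j\in\mathrm{supp}\,\beta^{l-1}\setminus\mathrm{supp}\,\beta^l$. By (S9),
$$
\sigma_j|\theta_j|\ge3m_{l-1}/4-1/n\ge m_{l-1}/2 .
$$
Take $u=\lfloor t_l\rfloor$ and $\phi=\phi_{\theta,j,u}\in\mathcal T$, for which $p\ge e^{-u}\ge m_1/m_l$. Lemma 3(a), the compatibility of $\beta^l$ and (S8) give
$$
(1-m_l/C)p\le P_n\phi+K_1r_n\le F_\theta\phi+Km_1/C\le F_\theta\phi+Kpm_l/C .
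$$
Thus $F_\theta\phi>(1-\epsilon)p$ with $\epsilon=K_2m_l/C$ for a constant $K_2$. We have $\epsilon\le1/2$ if $C_0\ge2K_2R$. The conclusion of Lemma 3(b) fails, so its hypothesis must fail, and
$$
m_{l-1}/2<2h(\epsilon)/q(u)\le Km_l/\{Cq(u)\}.
$$
Taking logarithms shows that, for large $A$,
$$
t_l-t_{l-1}\ge\log C+\log q(u)-K\ge(1-\gamma)\{\log C+\ell(t_l)\}.
$$
Hence $J(t_l)-J(t_{l-1})\ge1-\gamma$. At most $A+1$ indices have $t_l<A$, so
$$
L\le A+1+\frac{J(U+|\log R|)}{1-\gamma}=\frac{L_n}{1-\gamma}+O(1).
$$
Since $\gamma$ was arbitrary, (b) follows. □

*Proof of Corollary 2.* Under the distribution in Theorem 3, the inclusion probabilities of the $L$ supports sum to at most $M_n$. One of them is therefore at most $M_n/L$. Conversely, report $\min(M_n,|\hat{\mathcal L}|)$ members of $\hat{\mathcal L}$ chosen uniformly at random, and apply Theorem 4. □
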